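# An algebraic proof of the convergence theorem for stationary sequences in truss topology optimization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider stress-constrained weight minimization of a linearly elastic truss in frictionless unilateral contact. Evgrafov and Patriksson approximated this problem by sizing problems in which the duality gap of the equilibrium problem is at most $\varepsilon$. Their main theorem states that, as $\varepsilon\downarrow0$, every limit point of KKT points of the approximations is feasible in the original problem and satisfies its non-smooth Fritz John conditions.

We prove this theorem by completing a square and writing down the multipliers. The proof needs no duality theorem, semicontinuity lemma or compactness argument. It uses only the feasibility of the approximating points, and it shows that these Fritz John conditions hold at every feasible point. A two-bar example shows that the multiplier of the objective may have to vanish in the limit.

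KEY WORDS: topology optimization; unilateral contact; duality gap; Fritz John conditions; MPEC

## 1. INTRODUCTION

In truss topology optimization a bar is removed by giving it zero volume. At such designs the displacements need not be unique and the complementary energy is discontinuous. It is therefore common to solve a sequence of smooth problems with small positive lower bounds on the volumes. These problems are non-convex, so a numerical method can usually be expected to return only a Karush–Kuhn–Tucker (KKT) point of each.

Evgrafov and Patriksson [1] studied the limits of such points for an approximation that also relaxes the equilibrium constraint. Their main result [1, Theorem 4.14] says that every limit point, taken jointly in the design and state variables, is feasible and satisfies a non-smooth Fritz John (FJ) system. We give a direct proof of this theorem in the same setting. Only the definitions and the statement are taken from Reference [1].

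### 1.1. Equilibrium problem

The truss has $m$ bars, $n$ degrees of freedom and $r\ge0$ potential contacts. The data are the Young modulus $E>0$, the kinematic matrices $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{r\times n}$, the initial gaps $g\in\mathbb R^r$ and the load $f\in\mathbb R^n$. The variables
$$z=(x,s,\lambda,u)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^r\times\mathbb R^n$$
are the bar volumes, the pseudo-forces (stress times volume), the contact forces and the displacements. We write $e:=Bu$ for the strains and $\mathcal I(x):=\{i\mid x_i>0\}$.

The point $z$ is an *equilibrium* if it satisfies the linear conditions
$$x\ge0,\qquad \lambda\ge0,\qquad Cu\le g,\qquad B^\top s+C^\top\lambda=f, \tag{1}$$
together with Hooke's law and complementarity:
$$s_i=Ex_ie_i\quad(i=1,\dots,m),\qquad \lambda^\top(g-Cu)=0. \tag{2}$$
This is the system expressed as an affine variational inequality in Reference [1]. (The matrix $D(x)$ is printed there with the factor $E^{-1}$; the energies used there and below require $E$.)

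With the stiffness matrix $K(x):=EB^\top\operatorname{diag}(x)B$, the complementary energy and the strain energy are
$$\mathcal E(z):=\sum_{i\in\mathcal I(x)}\frac{s_i^2}{2Ex_i}+g^\top\lambda,\qquad \Pi(z):=\frac12u^\top K(x)u=\frac E2\sum_{i=1}^m x_ie_i^2.$$
One sets $\mathcal E(z)=+\infty$ if $x_i<0$ or $x_i=0\ne s_i$ for some $i$; no such points occur below. The *duality gap* is
$$G(z):=\mathcal E(z)+\Pi(z)-f^\top u.$$

### 1.2. Weight minimization problem

Given stress bounds $\underline\sigma_i\le0\le\overline\sigma_i$, let $\Omega$ be the polyhedron defined by (1) and
$$\underline\sigma_ix_i\le s_i\le\overline\sigma_ix_i,\qquad i=1,\dots,m.$$
On $\Omega$ we have $s_i=0$ whenever $x_i=0$. The weight minimization problem is
$$(\mathcal W)\qquad \min\ w(z):=\sum_{i=1}^m x_i\quad\text{s.t.}\quad z\in\Omega\ \text{ and (2)}.$$

## 2. PREVIOUS RESULTS

### 2.1. The theorem of Evgrafov and Patriksson

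The $\varepsilon$-relaxation of Cheng and Guo [2] and its analysis by Petersson [3] concern global minimizers. Reference [1] treats stationary points, and its argument is the only proof of the theorem known to us. It has three parts.

- Feasibility of the limit follows from the closedness of the relaxed feasible sets at $\varepsilon=0$ [1, Proposition 4.5]. This rests on convex duality and on the lower semicontinuity of $\mathcal E$ [4, Lemma 3.2].
- The stress constraints bound the gradients of $\mathcal E$ along the sequence. A subsequence of these gradients then converges to a limiting subgradient.
- The passage to the limit in the KKT systems is left to the reader. To carry it out, one normalizes the multipliers, extracts a further subsequence, and checks that non-triviality and complementarity are preserved.

We replace the first part by one identity, and the other two by one explicit calculation at the limit point.

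### 2.2. Error identities and abnormal multipliers

The ideas we use are known in other settings. Writing a duality gap as a squared constitutive residual goes back to Prager and Synge [5]. Versions with unilateral constraints are given by Repin and Valdman [6] and by Bartels *et al.* [7]. Proposition 3.1 below is the truss version.

Ye and Zhu [8, Proposition 3.2] observed that a constraint expressing lower-level optimality produces an abnormal multiplier at every feasible point of a bi-level program; see also Reference [9, Section 4]. The same degeneracy is discussed for duality-based reformulations in References [10, 11]. Proposition 3.2 is an explicit instance of it, which includes the designs where $\mathcal E$ is discontinuous. The subgradient used at those designs is familiar from the theory of perspective functions [12].

These works are cited for credit. None of their results is assumed.

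## 3. A DIRECT APPROACH TO THE CONVERGENCE THEOREM

### 3.1. Relaxed equilibrium problem

Let $o(\varepsilon)>0$ satisfy $o(\varepsilon)/\varepsilon\to0$ as $\varepsilon\downarrow0$. For $\varepsilon>0$, the approximating problem of Reference [1] is
$$(\mathcal W^\varepsilon)\qquad \min\ w(z)\quad\text{s.t.}\quad z\in\Omega,\quad G(z)\le\varepsilon,\quad x_i\ge o(\varepsilon)\ \ (i=1,\dots,m).$$

**Proposition 3.1 (Gap identity).** *For every $z\in\Omega$,*
$$G(z)=\sum_{i\in\mathcal I(x)}\frac{(s_i-Ex_ie_i)^2}{2Ex_i}+\lambda^\top(g-Cu), \tag{3}$$
*and every term on the right is non-negative.*

*Proof.* By (1), $f^\top u=s^\top e+\lambda^\top Cu$. Bars outside $\mathcal I(x)$ have $x_i=s_i=0$. Hence
$$G(z)=\sum_{i\in\mathcal I(x)}\Big(\frac{s_i^2}{2Ex_i}-s_ie_i+\frac{Ex_ie_i^2}{2}\Big)+\lambda^\top(g-Cu),$$
which is (3). The signs follow from (1). $\square$

### 3.2. Optimality conditions for $(\mathcal W)$

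By (3), the feasible set of $(\mathcal W)$ is $\{z\in\Omega\mid G(z)\le0\}$. The FJ conditions of Reference [1] refer to this description.

Write the inequalities defining $\Omega$ as $A_{\rm in}z\le b_{\rm in}$, and the force balance in (1) as $A_{\rm eq}z=f$. A feasible point $z$ satisfies the *non-smooth FJ conditions* [1, system (7)] if there are numbers $\mu_0,\mu\ge0$ and vectors $\mu_{\rm in}\ge0$ and $\mu_{\rm eq}$, not all zero, such that
$$\begin{aligned}
0&\in\mu_0\nabla w(z)+A_{\rm in}^\top\mu_{\rm in}+A_{\rm eq}^\top\mu_{\rm eq}+\mu\big[\partial_a\mathcal E(z)+\nabla(\Pi(z)-f^\top u)\big],\\
0&=\mu_{\rm in}^\top(A_{\rm in}z-b_{\rm in}).
\end{aligned}\tag{4}$$
Here $\partial_a\mathcal E(z)$ is the limiting subdifferential. By definition [9, Definition 2], it consists of the limits of Fréchet subgradients of $\mathcal E$ at points $z'\to z$ with $\mathcal E(z')\to\mathcal E(z)$. Where $\mathcal E$ is differentiable, its only Fréchet subgradient is its gradient.

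**Proposition 3.2 (Explicit multipliers).** *Every feasible point $z$ of $(\mathcal W)$ satisfies (4) with*
$$\mu_0=0,\qquad\mu=1,\qquad\mu_{\rm eq}=-u,$$
*and with $\mu_{\rm in}$ equal to $g-Cu$ on the rows $-\lambda\le0$, to $\lambda$ on the rows $Cu\le g$, and to zero on all other rows.*

*Proof.* Put $d_i:=Ee_i^2/2$. For $t>0$, let $z_t$ be obtained from $z$ by replacing each pair $(x_i,s_i)$ with $\big(x_i+t,\ E(x_i+t)e_i\big)$. By Hooke's law in (2), as $t\downarrow0$,
$$z_t\to z,\qquad \mathcal E(z_t)=\mathcal E(z)+t\sum_i d_i\to\mathcal E(z).$$
At positive designs $\mathcal E$ is smooth, with $\partial\mathcal E/\partial x_i=-s_i^2/(2Ex_i^2)$ and $\partial\mathcal E/\partial s_i=s_i/(Ex_i)$. Therefore $\nabla\mathcal E(z_t)=(-d,e,g,0)=:\xi$ for every $t>0$, and so $\xi\in\partial_a\mathcal E(z)$.

By (2) and (1), $K(x)u-f=B^\top s-f=-C^\top\lambda$. The terms of the inclusion in (4) thus have the following components:
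$$\begin{array}{l|cccc}
 & x & s & \lambda & u\\ \hline
\xi & -d & e & g & 0\\
\nabla(\Pi(z)-f^\top u) & d & 0 & 0 & -C^\top\lambda\\
A_{\rm eq}^\top\mu_{\rm eq} & 0 & -e & -Cu & 0\\
A_{\rm in}^\top\mu_{\rm in} & 0 & 0 & Cu-g & C^\top\lambda
\end{array}$$
Each column sums to zero. Finally, $\mu\neq0$, $\mu_{\rm in}\ge0$ by (1), and
$$\mu_{\rm in}^\top(A_{\rm in}z-b_{\rm in})=-2\lambda^\top(g-Cu)=0$$
by (2). $\square$

### 3.3. Convergence of stationary points

KKT points are feasible by definition, so the following statement contains Theorem 4.14 of Reference [1].

**Theorem 3.3.** *Let $\varepsilon_k>0$ and $\varepsilon_k\to0$. For each $k$, let $z^k$ be a KKT point, or merely a feasible point, of $(\mathcal W^{\varepsilon_k})$. Then every limit point of $\{z^k\}$ is feasible in $(\mathcal W)$ and satisfies the non-smooth FJ conditions (4).*

*Proof.* Let $z^k\to z$ along a subsequence. The polyhedron $\Omega$ is closed, so $z\in\Omega$. All $x_i^k$ are positive and $G(z^k)\le\varepsilon_k$, so Proposition 3.1 gives
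$$(s_i^k-Ex_i^ke_i^k)^2\le2Ex_i^k\varepsilon_k\quad(i=1,\dots,m),\qquad 0\le(\lambda^k)^\top(g-Cu^k)\le\varepsilon_k.$$
Letting $k\to\infty$ yields (2). Hence $z$ is feasible in $(\mathcal W)$, and Proposition 3.2 gives (4). $\square$

**Remark 3.4.** The proof does not use the rate at which $o(\varepsilon)$ tends to zero. It also does not use the two standing assumptions of Reference [1], namely $CC^\top=I$ and the recession condition on $K(x)$. As in the original theorem, neither the existence of a limit point nor the convergence of the KKT multipliers is asserted.

### 3.4. The multiplier of the objective

The proof is complete, but one may ask whether the KKT hypothesis would always permit $\mu_0>0$ in (4). It does not. A numerical instance with two load cases is reported in Reference [1, Section 4.5]. The following single-load instance can be checked by hand.

**Example 3.5.** Take $m=n=2$, $r=1$, $E=1$ and
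$$B=I,\qquad C=(3/5,\,-4/5),\qquad g=0,\qquad f=(4,3)^\top,\qquad \overline\sigma=-\underline\sigma=(5,3)^\top.$$
For small $t>0$, put $a:=(4-9t)/(4+16t)$ and define $z(t)$ by
$$x=(a,1)^\top,\qquad s=f,\qquad\lambda=0,\qquad u=(1+4t)f.$$
Then $z(t)\in\Omega$ and $s-K(x)u=(9t,-12t)^\top=15t\,C^\top$. By (3),
$$\varepsilon(t):=G(z(t))=\frac{81t^2}{2a}+72t^2,$$
which is positive and tends to zero. Thus $z(t)$ is feasible in $(\mathcal W^{\varepsilon(t)})$ for small $t$.

The active inequalities are $G\le\varepsilon(t)$, $s_2\le3x_2$, $-\lambda\le0$ and $Cu\le0$. Give them the multipliers $\mu,\alpha,p,q$, and give the force balance the multiplier $\nu$. With the stresses $\tau_i:=s_i/x_i$, the KKT equations read
$$\frac\mu2(\tau_1^2-u_1^2)=1,\qquad 3\alpha=1+\frac\mu2(u_2^2-\tau_2^2),$$
$$\nu=-\mu\tau-(0,\alpha)^\top,\qquad p=C\nu,\qquad q=15t\mu.$$
They determine $\mu,\alpha,\nu,p,q$ in turn. Since $\tau-u=(9t/a,-12t)^\top$ and $Cu=0$, we find, as $t\downarrow0$,
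$$t\mu\to\frac1{36},\qquad\alpha\to\frac23,\qquad p\to-\frac5{12}+\frac8{15}=\frac7{60},\qquad q\to\frac5{12}.$$
All four limits are positive, so $z(t)$ is a KKT point for small $t$.

The limit of $z(t)$ has $x=(1,1)^\top$, $s=u=(4,3)^\top$ and $\lambda=0$. Near this point $\mathcal E$ is smooth, and no linear constraint involving $x_1$ is active. Moreover, $\partial G/\partial x_1=(u_1^2-\tau_1^2)/2=0$ at the point. The $x_1$-component of (4) therefore reads $\mu_0=0$.

## 4. CONCLUSIONS AND FURTHER RESEARCH

The convergence theorem of Evgrafov and Patriksson follows from the gap identity and one explicit choice of multipliers. Those authors describe their optimality conditions as weak. Proposition 3.2 makes this precise: system (4) imposes nothing beyond feasibility. By Example 3.5, the theorem becomes false if $\mu_0>0$ is added to its conclusion.

A more informative theorem therefore needs a different notion of stationarity. Bai *et al.* [13] obtain C-stationarity of limit points for a regularized gap-function reformulation, assuming a smooth convex lower level and several constraint qualifications, including MPCC-MFCQ at the limit. We have not examined how far such conclusions extend to $(\mathcal W^\varepsilon)$ when bars vanish.

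## REFERENCES

1. Evgrafov A, Patriksson M. On the convergence of stationary sequences in topology optimization. *International Journal for Numerical Methods in Engineering* 2005; **64**:17–44.
2. Cheng G, Guo X. ε-relaxed approach in structural topology optimization. *Structural Optimization* 1997; **13**:258–266.
3. Petersson J. On continuity of the design-to-state mappings for trusses with variable topology. *International Journal of Engineering Science* 2001; **39**:1119–1141.
4. Patriksson M, Petersson J. Existence and continuity of optimal solutions to some structural topology optimization problems including unilateral constraints and stochastic loads. *ZAMM* 2002; **82**:435–459.
5. Prager W, Synge JL. Approximations in elasticity based on the concept of function space. *Quarterly of Applied Mathematics* 1947; **5**:241–269.
6. Repin S, Valdman J. Error identities for variational problems with obstacles. *ZAMM* 2018; **98**:635–658.
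7. Bartels S, Gudi T, Kaltenbach A. A priori and a posteriori error identities for the scalar Signorini problem. Preprint, 2024.
8. Ye JJ, Zhu DL. Optimality conditions for bilevel programming problems. *Optimization* 1995; **33**:9–27.
9. Ye JJ. Constraint qualifications and optimality conditions in bilevel optimization. arXiv:1910.04072, 2019.
10. Ouattara A, Aswani A. Duality approach to bilevel programs with a convex lower level. arXiv:1608.03260, 2016.
11. Dempe S, Mehlitz P. Duality-based single-level reformulations of bilevel optimization problems. *Journal of Optimization Theory and Applications* 2025.
12. Combettes PL. Perspective functions: properties, constructions, and examples. *Set-Valued and Variational Analysis* 2018; **26**:247–264.
13. Bai X, Zeng S, Zhang J. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.
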